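# PriPaL: Provable Locally Private Learning for Pairwise Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with a pairwise loss when each client holds one example and requires $\varepsilon$-local differential privacy, so that no party can evaluate even one term of the objective. Bell et al. (2020) left private multi-party learning with such losses as future work. We address it for convex losses of $k$-dimensional affine predictions with $d$ parameters, using the **active-passive decomposition** of Guo et al. (2023).

For scalar predictions, which cover AUC maximization, bipartite ranking and rank regression, we settle the sample complexity: $\Theta(d/(\alpha^2\varepsilon^2))$ clients are necessary and sufficient for excess risk $\alpha$. This equals the cost of pointwise learning, with no logarithmic loss. For every fixed $k$, the coupling between clients adds only a term independent of $d$. For $k\ge4$, we show that this term lies between $\alpha^{-k/4}/\varepsilon^2$ and $\alpha^{-k/4-5}/\varepsilon^2$, up to logarithms. The lower bounds allow arbitrary interaction.

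## 1. Introduction

We consider the following problem under **local differential privacy (LDP)**:
$$
\min_{w\in\mathcal W}F(w)=\mathbb E_{z,z'}\big[c_1(z)\,c_2(z')\,\ell(h(w,z),h(w,z'))\big].\tag{1}
$$
Here $z,z'$ are independent draws from an unknown distribution, $w\in\mathbb R^d$ is the model, and $h(w,z)\in\mathbb R^k$ is its prediction. The indicators $c_1,c_2\in\{0,1\}$ specify which examples may fill each slot of the loss. Each of $n$ clients holds one independent example.

If $c_1,c_2$ select the positive and negative examples and $\ell$ is a hinge or logistic function of the score difference, then (1) is AUC maximization with private features and labels. If $h$ is a residual and $\ell(s,s')\propto\|s-s'\|$, it is rank regression with $k$ responses.

For a pointwise loss, a client can compute a gradient and privatize it. For (1), a gradient involves two examples held by different clients. Privatizing the examples themselves by quantization costs exponentially in their dimension.

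Guo et al. (2023) met a non-private form of this obstacle in federated learning. Their FeDXL algorithms split the gradient into *active* parts, which a client computes from its own data, and *passive* parts, which depend on other clients only through their predictions. The server merges those predictions and broadcasts them. Under LDP the predictions cannot be released, and adding noise to them biases the gradient. We keep the decomposition and design private ways to merge the passive parts.

Our contributions are as follows.

- For $k=1$, **PriPaL1** reaches excess risk $\alpha$ with $O(d/(\alpha^2\varepsilon^2))$ clients in polynomial time, for every convex Lipschitz loss.
- For general $k$, **PriPaL2** keeps this optimal dependence on $d$. It needs about $\alpha^{-k/4-O(1)}/\varepsilon^2$ further clients, far fewer than the $\alpha^{-k}$ cells of a histogram of the predictions.
- We prove that the first bound is optimal up to a constant, and that the coefficient $1/4$ in the second cannot be improved.

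## 2. Related Work

**Private learning.** Duchi et al. (2014, 2018) established optimal LDP rates for pointwise problems, and Duchi and Rogers (2019) extended lower bounds to full interaction. Private pairwise learning has been studied with a trusted curator (Huai et al., 2020; Yang et al., 2021).

**Pairwise statistics under LDP.** Bell et al. (2020) estimate a single pairwise statistic. Their generic LDP protocol quantizes the examples, and Colin et al. (2026) suggest it for decentralized pairwise learning. Their secure-computation protocol leaves the local model.

The closest work is Ghazi et al. (2023), who relate the non-interactive error of one statistic to a factorization norm. They also give a protocol that publishes a private table for clients to evaluate (see also Butucea et al., 2023), and a three-round protocol that removes the factorization norm from the leading error term. Our estimator for $k=1$ is a vector-valued counterpart of the latter.

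Feldman and Ghazi (2017) use subspaces to show that pairwise queries can be much stronger than unary ones. They also simulate pairwise queries that have low communication complexity. None of these works determines the sample complexity of (1).

**Table 1.** Number of clients, multiplied by $\varepsilon^2$. The first two rows are our own calculations of what earlier estimators yield inside stochastic gradient descent.

| Method | $k=1$ | Fixed $k\ge4$ |
|---|---|---|
| Quantized examples (Bell et al.) | exponential in $d$ | exponential in $d$ |
| Two-round tables on a fixed grid (Ghazi et al.) | $O((d+\log^3\frac1\alpha)/\alpha^2)$ | $\tilde O(d/\alpha^2+\alpha^{-k-2})$ |
| This work, upper bound | $O(d/\alpha^2)$ | $O(d/\alpha^2)+\tilde O(\alpha^{-k/4-5})$ |
| This work, lower bound | $\Omega(d/\alpha^2)$ | $\Omega(d/\alpha^2+\alpha^{-k/4})$ |

## 3. PriPaL for Pairwise Risk Minimization

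A protocol is $\varepsilon$-LDP if replacing one client's example changes the probability of any set of public transcripts by a factor of at most $e^\varepsilon$. We take $\varepsilon\le1$ and $\alpha\le1/2$. In both algorithms each client sends one message, using the unbiased randomizer $\mathrm{Priv}_\rho$ for vectors of norm at most $\rho$ (Appendix A).

**Assumption 3.1.**
- $\mathcal W$ is the Euclidean unit ball of $\mathbb R^d$.
- $h(w,z)=A(z)w+h(0,z)\in[-1,1]^k$ on $\mathcal W$, with $\|A(z)\|\le1$.
- $\ell$ is convex and $1$-Lipschitz on $\mathbb R^{2k}$.

For differentiable $\ell$, the active-passive decomposition is $\nabla F=\Delta_1+\Delta_2$, where
$$
\Delta_1=\mathbb E_z\Big[\underbrace{c_1(z)A(z)^\top}_{\text{active}}\,T\big(\underbrace{h(w,z)}_{\text{active}}\big)\Big],\qquad 
T(s)=\underbrace{\mathbb E_{z'}\big[c_2(z')\nabla_1\ell(s,h(w,z'))\big]}_{\text{passive}},
$$
and $\Delta_2$ exchanges the two slots. The passive table $T$ is a function on $[-1,1]^k$, whatever the value of $d$.

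### 3.1 PriPaL1 for scalar predictions

Fix an accuracy $a\le1/2$. Let $\ell_a$ be the Moreau envelope of $\ell$ with parameter $a$. Divide $[-1,1]$ into $M=2^J\in[a^{-2},2a^{-2})$ equal bins with midpoints $t_i$, and put $\gamma=J+1$. Lemma B.1 gives vectors with
$$
\nabla_1\ell_a(t_i,t_j)=\langle u_i,v_j\rangle,\qquad \|u_i\|=1,\quad\|v_j\|\le\gamma .
$$
At the current model, let $i(z)$ be the bin of the prediction for $z$. Set $u(z)=c_1(z)u_{i(z)}$ and $v(z)=c_2(z)v_{i(z)}$.

**Algorithm 1 (PriPaL1).** To estimate $\Delta_1$, use three fresh groups of $m$ clients.

1. *Calibration.* Average the messages $\mathrm{Priv}_1(u(z)u(z)^\top)$. Project the average, in Frobenius norm, onto $\mathrm{conv}\{0,u_1u_1^\top,\dots,u_Mu_M^\top\}$ to obtain $\hat\Sigma$. Set $H=\hat\Sigma+\gamma^{-2}I$.
2. *Passive part.* Average the messages $\mathrm{Priv}_{\sqrt2}(H^{1/2}v(z))$ to obtain $\hat v$. Publish $\hat T(i)=\langle H^{-1/2}u_i,\hat v\rangle$ and $\rho=1+\max_i|\hat T(i)|$.
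3. *Active part.* Return the average of the messages $\mathrm{Priv}_\rho(c_1(z)\hat T(i(z))A(z)^\top)$.

Estimate $\Delta_2$ symmetrically, and call the sum of the two estimates $G(w)$. Start from $w_0=y_0=0$. For $r=1,\dots,R$, put $\tau_r=2/(r+1)$ and
$$
\begin{aligned}
p_r&=(1-\tau_r)w_{r-1}+\tau_ry_{r-1},\\
y_r&=\mathrm{Proj}_{\mathcal W}\big(y_{r-1}-\eta r\,G(p_r)\big),\\
w_r&=(1-\tau_r)w_{r-1}+\tau_ry_r .
\end{aligned}
$$

**Theorem 3.2.** Under Assumption 3.1 with $k=1$, let $a$ be a sufficiently small constant multiple of $\alpha$. Set $R=\lceil1/a\rceil$, $\eta=a/8$ and $m=\lceil(d/a+\gamma^9)/\varepsilon^2\rceil$. Algorithm 1 is $\varepsilon$-LDP, uses $O(d/(\alpha^2\varepsilon^2))$ clients, and ensures
$$
\mathbb EF(w_R)-\min_{\mathcal W}F\le\alpha .
$$

**Remark.** The algorithm takes $O(1/\alpha)$ rounds and time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$. Calibration removes a factor $\gamma^2$ from the variance that the passive part contributes. Smoothing and acceleration (Nesterov, 2005; Lan, 2012) make the batches large enough to pay for it.

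### 3.2 PriPaL2 for vector predictions

A fixed grid of accuracy $a$ has about $a^{-k}$ points. We reduce this cost in two steps.

Let $\mathcal G\subset[-1,1]^k$ be an $a$-net of size $O_k(a^{-k})$. At the current model, a client's *symbol* is $x=(c_1,c_2,s_x)\in\mathcal X=\{0,1\}^2\times\mathcal G$, where $s_x$ is its rounded prediction. Let $P$ be the unknown law of the symbol.

**Compressing the predictions.** A *codebook* is a pair of maps $\kappa_1,\kappa_2:\mathcal G\to\mathcal G$. Fix a subgradient $g=(g_1,g_2)$ of $\ell$ at each point of $\mathcal G^2$. For a function $L$, write
$$
\delta^2[L](u,s)=L(u+2(s-u))+L(u-2(s-u))-2L(u).
$$
For symbols $x,y$, put $u=\kappa_1(s_x)$, $v=\kappa_2(s_y)$ and $c=c_1(x)c_2(y)$. Define
$$
\begin{aligned}
\Gamma_i(x,y)&=c\,g_i(u,v)\quad(i=1,2),\\
B_1(x,y)&=c\,\delta^2[\ell(\cdot,v)](u,s_x),\\
B_2(x,y)&=c\,\delta^2[\ell(u,\cdot)](v,s_y).
\end{aligned}
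$$
The matrices $B_1,B_2$ bound the error caused by taking the subgradient at the codewords $(u,v)$.

**Lemma 3.3.** For every law $Q$ on $\mathcal X$, there is a codebook whose maps take $O_k(a^{-k/2})$ values and for which $Q^\top(B_1+B_2)Q\le C_k\,a\log(1/a)$.

Fix such a codebook for each $Q$. Let $\mathcal K(Q)$ be the following list of $2k+3$ matrices:

- the $k$ coordinates of $\Gamma_1$ and the $k$ coordinates of $\Gamma_2^\top$;
- $B_2$ and $B_1^\top$;
- the matrix whose rows all equal $(B_2+B_1^\top)Q$.

Their entries are $O_k(1)$. In each matrix, row $x$ is determined by one codeword and one indicator of $x$. Hence each has at most $M=O_k(a^{-k/2})$ distinct rows.

**Merging the predictions.** The codebook should be adapted to $P$, which is too expensive to learn. Instead we find a synthetic law $Q$ whose passive tables, *for its own codebook*, are accurate at the symbols of typical active clients. Below, $|\cdot|$ acts entrywise.

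**Lemma 3.4.** Assign to each law $Q$ on a finite set $\mathcal X$, in any way, a list $\mathcal K(Q)$ of $q$ matrices in $[-1,1]^{\mathcal X\times\mathcal X}$, each with at most $M$ distinct rows. There is an $\varepsilon$-LDP protocol with
$$
O\!\left(\frac{(\sqrt M+1/a)\,\log(M/a)\,\log|\mathcal X|}{a^3\varepsilon^2}\right)
$$
clients that, for every $P$, outputs a law $Q$ with $\mathbb E\,\mathrm{err}(Q)\le8qa$, where
$$
\mathrm{err}(Q)=\sum_{K\in\mathcal K(Q)}P^\top|K(P-Q)|.
$$

**Algorithm 2 (PriPaL2).** Start from $w_1=0$. For $r=1,\dots,R$, use fresh clients as follows.

1. *Passive part.* Run Lemma 3.4 on the symbols at $w_r$, with the matrices rescaled to $[-1,1]$. Publish
$$T(x)=\sum_yQ(y)\big(\Gamma_1(x,y)+\Gamma_2(y,x)\big).$$
2. *Active part.* Average $\mathrm{Priv}_2(A(z)^\top T(x))$ over $\lceil d/\varepsilon^2\rceil$ clients to obtain $G_r$.
3. Set $w_{r+1}=\mathrm{Proj}_{\mathcal W}(w_r-G_r/\sqrt R)$.

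Output $\bar w=R^{-1}\sum_{r=1}^Rw_r$.

**Theorem 3.5.** Under Assumption 3.1, set $R=\lceil C/\alpha^2\rceil$ and $a=\alpha/(C_k\log(1/\alpha))$ for sufficiently large constants. Algorithm 2 is $\varepsilon$-LDP and ensures $\mathbb EF(\bar w)-\min_{\mathcal W}F\le\alpha$ with
$$
n\le O\!\left(\frac{d}{\alpha^2\varepsilon^2}\right)+O_k\!\left(\frac{\log^{O(k)}(1/\alpha)}{\alpha^{5+\max\{k,4\}/4}\,\varepsilon^2}\right).
$$

**Novelty of Analysis.** Convexity reduces $a^{-k}$ grid points to $a^{-k/2}$ codewords, even for a nonsmooth loss, provided the codewords are adapted to the merged predictions. The number of clients then grows only with the square root of the number of codewords. The reason is that a harmful error in the passive table is always detectable. An error spread over many rows shows up in the passive clients' messages. An error on a few rows matters only if the active clients concentrate there, and that concentration shows up in their messages. Lemma 3.4 combines these tests and resolves the circular dependence between $Q$ and its codebook.

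### 3.3 Lower bounds

**Theorem 3.6.** Fix $k$ and let $\alpha$ be sufficiently small in terms of $k$. For every $d$, there are known functions $\ell,h,c_1,c_2$ satisfying Assumption 3.1 with the following property. Any $\varepsilon$-LDP protocol, with arbitrary interaction, that has expected excess risk at most $\alpha$ for all distributions needs
$$
n\ge\Omega\!\left(\frac d{\alpha^2\varepsilon^2}\right)+\Omega_k\!\left(\frac1{\alpha^{k/4}\varepsilon^2}\right).
$$

**Remark.** The first term is the known pointwise bound, and it shows that Theorem 3.2 is optimal. Theorem 3.5 is also optimal up to a constant once $d$ is large enough for its first term to dominate. For fixed $d$ and $k\ge9$, the second term shows that pairwise learning has a strictly slower rate than pointwise learning.

## 4. Conclusion

The active-passive decomposition separates the two costs of locally private pairwise learning. The number of parameters affects only the active parts, which cost the same as in pointwise learning. The passive parts do not change the rate for scalar predictions. In general, their cost has exponent $k/4+O(1)$ in $1/\alpha$.

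## 5. Limitations

For $k\ge2$ and small $d$, the upper and lower exponents differ by an additive constant of at most 5. In particular, we do not know whether the pointwise rate holds for all $d$ when $2\le k\le8$. The server in PriPaL2 takes time exponential in a power of $1/\alpha$, so Theorem 3.5 concerns sample complexity only. We treat convex losses of affine predictions, have not optimized constants, and report no experiments.

## A. Notations and the Randomizer

Norms are Euclidean or operator norms unless marked otherwise. The constant $C$ is universal, $C_k$ depends only on $k$, and both may change between lines. We write $w^*$ for a minimizer of $F$.

A random vector $\xi$ is $\sigma^2$-subgaussian if $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. In that case $\mathbb E\xi\xi^\top\preceq\sigma^2I$, and
$$
\mathbb E\max_{i\le M}\langle\theta_i,\xi\rangle^2\le C\sigma^2\log(2M)\max_i\|\theta_i\|^2.\tag{2}
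$$

We use a Gaussian form of the randomizer of Duchi et al. (2018); see also Błasiok et al. (2019). Let $\beta=\tanh(\varepsilon/2)$. Given $\|v\|\le\rho$, draw $g\sim N(0,I)$ and a sign $b$ with
$$
\mathbb E[b\mid g]=\beta\,(\|v\|/\rho)\,\mathrm{sign}\langle g,v\rangle .
$$
Output $Y=\mathrm{Priv}_\rho(v)=\sqrt{\pi/2}\,(\rho/\beta)\,bg$. Matrices are treated as vectors with the Frobenius norm.

The likelihood ratio of $(g,b)$ under two inputs is at most $(1+\beta)/(1-\beta)=e^\varepsilon$, and $\mathbb E[Y\mid v]=v$. For every $v$, the variable $|\langle\theta,Y\rangle|$ is the absolute value of a centered Gaussian of variance at most $C\rho^2\|\theta\|^2/\varepsilon^2$. Thus, for i.i.d. inputs, the centered average of $m$ messages is $C\rho^2/(m\varepsilon^2)$-subgaussian.

## B. Analysis of PriPaL1

The envelope $\ell_a$ is convex, $1$-Lipschitz and $(1/a)$-smooth, and it lies within $a/2$ of $\ell$. Let $F_a$ be (1) with $\ell_a$ in place of $\ell$. Then $F_a$ is convex and $(2/a)$-smooth.

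### B.1 Analysis of the estimator of gradient

**Lemma B.1.** The factorization in Section 3.1 exists.

*Proof.* For fixed $j$, the function $f(i)=\nabla_1\ell_a(t_i,t_j)$ is nondecreasing with values in $[-1,1]$. Take its Haar expansion $f=\bar f+\sum_If_I\chi_I$. Here $\chi_I$ is $-1$ on the left half of the dyadic interval $I$, $+1$ on its right half, and $0$ elsewhere.

We have $0\le f_I\le(f(\max I)-f(\min I))/2$. So the coefficients on each of the $J$ levels sum to at most $1$, and $\bar f^2+\sum_If_I^2\le\gamma$. Take $u_i=\gamma^{-1/2}(1,(\chi_I(i))_I)$ and $v_j=\gamma^{1/2}(\bar f,(f_I)_I)$. ∎

**Lemma B.2.** The estimator is $\varepsilon$-LDP and satisfies
$$
\|\mathbb EG(w)-\nabla F_a(w)\|\le2a,\qquad \mathbb E\|G(w)-\nabla F_a(w)\|^2\le Ca .
$$

*Proof.* Since $|\langle u_i,v_j\rangle|\le1$ and $\hat\Sigma$ lies in the convex hull, $v_j^\top Hv_j\le2$ always. Every input to the randomizer therefore has the stated norm bound, which proves privacy.

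*Calibration.* Let $\Sigma=\mathbb E\,u(z)u(z)^\top$, and let $\xi_0$ be the error of the first average. As in the projection mechanism (Nikolov et al., 2013),
$$
\|\hat\Sigma-\Sigma\|_F^2\le\langle\xi_0,\hat\Sigma-\Sigma\rangle\le2\max_i|\langle\xi_0,u_iu_i^\top\rangle| .
$$
By (2), $\log(2M)\le\gamma$ and $m\varepsilon^2\ge\gamma^9$, the right side has expectation at most $C\gamma^{-4}$. Therefore
$$
\mathbb E\|H^{-1/2}\Sigma H^{-1/2}\|\le1+\gamma^2\,\mathbb E\|\hat\Sigma-\Sigma\|\le C.\tag{3}
$$

*Passive part.* Given $H$, we have $\hat v=H^{1/2}\mathbb Ev(z)+\xi$, where $\xi$ is $C/(m\varepsilon^2)$-subgaussian. Since $\|H^{-1/2}u_i\|\le\gamma$, inequality (2) gives $\mathbb E\rho^2\le C$.

*Active part.* Given $H$ and $\xi$, step 3 has mean $\bar\Delta_1+D\xi$, where
$$
\bar\Delta_1=\mathbb E\big[A(z)^\top\langle u(z),v(z')\rangle\big],\qquad D=\mathbb E\big[A(z)^\top u(z)^\top\big]H^{-1/2}.
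$$
Its conditional variance is at most $Cd\rho^2/(m\varepsilon^2)$.

By Cauchy–Schwarz, row $j$ of $D$ has squared norm at most $\mathbb E[A_j(z)^2]\,\|H^{-1/2}\Sigma H^{-1/2}\|$. Summing over $j$ and using (3) gives $\mathbb E\|D\|_F^2\le C$, and hence $\mathbb E\|D\xi\|^2\le C/(m\varepsilon^2)$. Thus step 3 is unbiased for $\bar\Delta_1$, with variance at most $Cd/(m\varepsilon^2)\le Ca$.

The same holds for the second slot. Finally, rounding moves a pair of predictions by at most $\sqrt2/M$, so $\|\bar\Delta_1+\bar\Delta_2-\nabla F_a(w)\|\le2/(aM)\le2a$. ∎

### B.2 Analysis of Theorem 3.2

Put $\Lambda_r=r(r+1)/2$, $e_r=F_a(w_r)-F_a(w^*)$ and $\zeta_r=G(p_r)-\nabla F_a(p_r)$. Smoothness, convexity and $2/a=1/(4\eta)$ give
$$
\Lambda_re_r\le\Lambda_{r-1}e_{r-1}+r\langle\nabla F_a(p_r),y_r-w^*\rangle+\frac{\|y_r-y_{r-1}\|^2}{4\eta}.
$$
The projection step gives
$$
r\langle G(p_r),y_r-w^*\rangle\le\frac{\|y_{r-1}-w^*\|^2-\|y_r-w^*\|^2-\|y_r-y_{r-1}\|^2}{2\eta}.
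$$
Combine these with $-r\langle\zeta_r,y_r-y_{r-1}\rangle\le\eta r^2\|\zeta_r\|^2+\|y_r-y_{r-1}\|^2/(4\eta)$, and sum over $r$:
$$
\Lambda_Re_R\le\frac1{2\eta}+\sum_{r=1}^R\Big(\eta r^2\|\zeta_r\|^2-r\langle\zeta_r,y_{r-1}-w^*\rangle\Big).
$$
Lemma B.2, applied conditionally on the past, yields
$$
\mathbb Ee_R\le\frac1{\eta R^2}+C\eta Ra+4a\le Ca .
$$
Replacing $F_a$ by $F$ costs at most $a$. Since $\gamma^9=O(1/a)$, the number of clients is $6mR=O(d/(a^2\varepsilon^2))$. ∎

## C. Analysis of PriPaL2

### C.1 Analysis of the codebook

The exponent in the next lemma goes back to Dudley (1974), and Arya et al. (2017) obtain similar covers from Macbeath regions. We give a direct proof from two published facts.

- A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015).
- Suppose $\Phi$ on $\mathbb R^k$ has Hessian $\mathsf H\succ0$ and satisfies $|D^3\Phi[v,v,v]|\le2(D^2\Phi[v,v])^{3/2}$. Write $\|v\|_s^2=v^\top\mathsf H(s)v$. If $\|s'-s\|_s\le r<1$, then (Nesterov and Nemirovskii, 1994, Theorem 2.1.1)
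$$
(1-r)^2\mathsf H(s)\preceq\mathsf H(s')\preceq(1-r)^{-2}\mathsf H(s).\tag{4}
$$

**Lemma C.1.** Let $L$ be convex and $1$-Lipschitz on $\mathbb R^k$, and let $a\le1/2$. There is a partition of $[-1,1]^k$ into $O_k(a^{-k/2})$ cells such that $\delta^2[L](u,s)\le C_k\,a\log(1/a)$ whenever $u$ and $s$ share a cell.

*Proof.* Let $\mathcal D=[-2,2]^k$ and $L^*(g)=\max_{s\in\mathcal D}\{\langle g,s\rangle-L(s)\}$. Define
$$
\Phi(s)=\log\int_{\|g\|\le2}\exp\Big(\frac{\langle g,s\rangle-L^*(g)}a\Big)dg+\frac{\|s\|^2}{2a}.
$$
For $s\in\mathcal D$, the function $g\mapsto\langle g,s\rangle-L^*(g)$ is $4\sqrt k$-Lipschitz. It attains its maximum $L(s)$ at a subgradient of $L$, which has norm at most $1$. Bounding the integral below by the ball of radius $a$ around that subgradient, and above by the maximum, gives
$$
\big|a\Phi(s)-L(s)-\|s\|^2/2\big|\le C_k\,a\log(1/a)\quad\text{on }\mathcal D.\tag{5}
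$$

The second and third derivatives of the log-integral in direction $v$ are the second and third central moments of $\langle g,v\rangle/a$ under a log-concave law. Hence $\Phi$ satisfies (4).

Let $E(s,r)=\{s':\|s'-s\|_s\le r\}$. Since $\mathsf H\succeq I/a$, we have $E(s,1)\subset\mathcal D$ for $s\in[-1,1]^k$. By (4), the integral of $\sqrt{\det\mathsf H}$ over $E(s,1/50)$ is at least $1/C_k$. The map $\nabla\Phi$ is injective and has norm at most $C_k/a$ on $\mathcal D$. Cauchy–Schwarz and a change of variables therefore give
$$
\int_{\mathcal D}\sqrt{\det\mathsf H}\le\big(\mathrm{vol}\,\mathcal D\cdot\mathrm{vol}\,\nabla\Phi(\mathcal D)\big)^{1/2}\le C_k\,a^{-k/2}.
$$
So a maximal disjoint family of ellipsoids $E(s_i,1/50)$ with centers in $[-1,1]^k$ has $O_k(a^{-k/2})$ members.

For every $s\in[-1,1]^k$, the ellipsoid $E(s,1/50)$ meets some $E(s_i,1/50)$. Applying (4) twice through a common point gives $s\in E(s_i,1/20)$. Assign $s$ to such an $i$.

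If $u$ and $s$ are both assigned to $i$, then $u\pm2(s-u)\in E(s_i,1/4)$. On that ellipsoid $\mathsf H\preceq2\mathsf H(s_i)$, so $\delta^2[\Phi](u,s)\le1$. The claim follows from (5), because $\|s\|^2/2$ has nonnegative second differences. ∎

*Proof of Lemma 3.3.* Apply Lemma C.1 to the two passive functions
$$
L_1(s)=\mathbb E_{y\sim Q}\,c_2(y)\ell(s,s_y),\qquad L_2(s)=\mathbb E_{x\sim Q}\,c_1(x)\ell(s_x,s).
$$
For each cell of partition $i$ that meets $\mathcal G$, independently draw a representative from the law of $s_x$ under $Q$, conditioned on $c_i(x)=1$ and on that cell. If this event has probability zero, take any grid point of the cell. Let $\kappa_i$ send each grid point to its representative.

Given $c_2(y)=1$, the point $\kappa_2(s_y)$ has the same law as $s_y$ and is independent of $(x,\kappa_1)$. Hence
$$
\mathbb E\,Q^\top B_1Q=\mathbb E\big[c_1(x)\,\delta^2[L_1](\kappa_1(s_x),s_x)\big]\le C_k\,a\log(1/a).
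$$
The same bound holds for $B_2$. Some realization of the codebook does at least as well as the expectation of the sum. ∎

### C.2 Analysis of private merging

We prove Lemma 3.4. The server chooses $Q$ against a weighted family of tests, as in calibration and defensive forecasting (Foster and Vohra, 1998; Vovk et al., 2005). The tests are indexed by small synthetic samples, as in Blum et al. (2008). Chen and Rakhlin (2025) give a general minimax approach to LDP protocols. The test (6) is the ingredient specific to our problem.

**Features and tests.** Fix $Q$ and $K\in\mathcal K(Q)$. Let $r_1,\dots,r_M$ be the distinct rows of $K$, and let $X_j$ be the set of symbols with row $r_j$. Pad with zero rows and empty sets if needed. Define
$$
\psi(x)=\Big(\mathbf 1\{x\in X_j\},\ \sqrt{Q(X_j)}\,r_j(x),\ r_j(x)/\sqrt M\Big)_{j\le M}.
$$
Then $\|\psi(x)\|\le\sqrt3$. Let $\Psi$ be the matrix with columns $\psi(x)$.

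Let $N=\lceil2a^{-2}\log(30M^{3/2}/a)\rceil$. For a tuple $i\in\mathcal X^N$ with empirical law $P^i$, put $\hat d_j=\langle r_j,P^i-Q\rangle$ and $b_j=\hat d_j\mathbf 1\{|\hat d_j|\ge2a\}$. Its test is
$$
\theta_i=\Big(|b_j|,\ \sqrt{Q(X_j)}\,\mathrm{sign}(b_j),\ b_j\Big)_{j\le M},\tag{6}
$$
with $\mathrm{sign}(0)=0$. It satisfies $\|\theta_i\|^2\le1+2\|b\|^2\le9M$.

**Protocol.** Let $\sigma^2=C/\varepsilon^2$ be the subgaussian parameter of one centered message $\mathrm{Priv}_{\sqrt3}(\psi(x))$. Set
$$
V=\frac{\sigma^2}2+12,\qquad\eta=\frac1V\min\Big\{a,\frac1{4\sqrt M}\Big\},\qquad S=\Big\lceil\frac{N\log|\mathcal X|}{\eta a}\Big\rceil .
$$
Let $\mathcal N$ be a finite $\ell_1$-net of the laws on $\mathcal X$, with radius $a/(6\sqrt M)$. Give each tuple the initial weight $W_i=1$, and let $\bar W_i$ denote the normalized weights. At each step $t=1,\dots,S$, define
$$
U(Q,P')=\frac1q\sum_{K\in\mathcal K(Q)}\sum_i\bar W_i\langle\theta_i,\Psi(P'-Q)\rangle .
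$$
This function is affine in $P'$. For every $P'$, the nearest $Q\in\mathcal N$ has $U(Q,P')\le a$. By von Neumann's minimax theorem, some distribution $\pi_t$ on $\mathcal N$ satisfies $\mathbb E_{Q\sim\pi_t}U(Q,P')\le a$ for all $P'$.

The server draws $Q_t\sim\pi_t$ and a uniform $K_t\in\mathcal K(Q_t)$. A fresh client sends $Y=\mathrm{Priv}_{\sqrt3}(\psi(x))$, and the server updates
$$
W_i\leftarrow W_i\exp\big(\eta\langle\theta_i,Y-\Psi Q_t\rangle-\eta^2V\|\theta_i\|^2\big).
$$
The output is $Q_t$ for a uniformly random $t$. The protocol is $\varepsilon$-LDP, and $S$ has the order stated in the lemma.

**The total weight grows slowly.** Put $\mu_i=\eta\langle\theta_i,\Psi(P-Q_t)\rangle$. Then $\mu_i^2\le12\eta^2\|\theta_i\|^2\le1/4$. Given the past and $(Q_t,K_t)$, the expected multiplier of $W_i$ is at most $e^{\mu_i-\mu_i^2}\le1+\mu_i$. By the choice of $\pi_t$, the expected total weight grows by a factor of at most $1+\eta a$ per step. After $S$ steps,
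$$
\mathbb E\log\sum_iW_i\le N\log|\mathcal X|+S\eta a\le2S\eta a.\tag{7}
$$

**An inaccurate table increases some weight.** For the analysis, draw $i\sim P^{\otimes N}$ independently of the whole run. Fix a step and drop the index $t$. Write $d_j=\langle r_j,P-Q\rangle$ and
$$
\mathcal E=P^\top|K(P-Q)|=\sum_jP(X_j)|d_j|.
$$
By Hoeffding's inequality, $\max_j|\hat d_j-d_j|\le a$ except with probability $a/(15\sqrt M)$. On this event, every $j$ satisfies
$$
\mathrm{sign}(b_j)\,d_j\ge|b_j|-a,\qquad b_jd_j\ge b_j^2/2,\qquad|b_j|\ge|d_j|-3a .
$$
Consequently,
$$
\begin{aligned}
\langle\theta_i,\Psi(P-Q)\rangle
&=\sum_j\big(P(X_j)-Q(X_j)\big)|b_j|+\sum_jQ(X_j)\,\mathrm{sign}(b_j)\,d_j+\frac{\langle b,d\rangle}{\sqrt M}\\
&\ge\mathcal E-4a+\frac{\|b\|^2}{2\sqrt M}.
\end{aligned}
$$
Also $\eta V\|\theta_i\|^2\le a+\|b\|^2/(2\sqrt M)$. On this event, the conditional expected increment of $\log W_i$ is therefore at least $\eta(\mathcal E-5a)$.

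Off the event, the increment has conditional expectation at least $\eta(\mathcal E-15\sqrt M)$. This follows from $\|\theta_i\|\le3\sqrt M$, $\|\Psi(P-Q)\|\le2\sqrt3$ and $\mathcal E\le2$. Summing over the steps,
$$
\mathbb E\log W_i\ge\eta\sum_{t=1}^S(\mathbb E\mathcal E_t-6a).
$$
Comparison with (7) gives $S^{-1}\sum_t\mathbb E\mathcal E_t\le8a$. Since $K_t$ is uniform in a list of length $q$, the lemma follows. ∎

### C.3 Analysis of Theorem 3.5

Privacy holds because $\|A(z)^\top T(x)\|\le2$ and no client is used twice. Fix a round with model $w$ and synthetic law $Q$.

For codewords $(u,v)$, define
$$
\mathcal B(s,s')=\ell(s,s')-\ell(u,v)-\langle g(u,v),(s-u,s'-v)\rangle .
$$
This function is convex, nonnegative and $2$-Lipschitz. Convexity and then nonnegativity give
$$
\begin{aligned}
\mathcal B(s_x,s_y)&\le\tfrac12\mathcal B(2s_x-u,v)+\tfrac12\mathcal B(u,2s_y-v)\\
&\le\tfrac12\delta^2[\ell(\cdot,v)](u,s_x)+\tfrac12\delta^2[\ell(u,\cdot)](v,s_y).
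\end{aligned}
$$
At the unrounded predictions, $\mathcal B$ is larger by at most $3a$. At the predictions of $w^*$, it is nonnegative. Subtract these two values of $\mathcal B$, multiply by $c_1(z)c_2(z')$, and take expectations:
$$
F(w)-F(w^*)\le\langle\bar G,w-w^*\rangle+\tfrac12P^\top(B_1+B_2)P+3a,\tag{8}
$$
where
$$
\bar G=\mathbb E_z\Big[A(z)^\top\sum_yP(y)\big(\Gamma_1(x,y)+\Gamma_2(y,x)\big)\Big].
$$

The first $2k$ matrices of $\mathcal K(Q)$ give $\|\mathbb E[G_r\mid w,Q]-\bar G\|\le\mathrm{err}(Q)$. With $B=B_2+B_1^\top$, the last three give
$$
P^\top BP=Q^\top BQ+P^\top B(P-Q)+(P-Q)^\top BQ\le Q^\top BQ+\mathrm{err}(Q).
$$
Substituting into (8) and applying Lemmas 3.3 and 3.4,
$$
\mathbb EF(w_r)-F(w^*)\le\mathbb E\langle G_r,w_r-w^*\rangle+C_k\,a\log(1/a).
$$
Since $\mathbb E\|G_r\|^2\le C$, the projected gradient steps satisfy $\sum_r\mathbb E\langle G_r,w_r-w^*\rangle\le C\sqrt R$. By convexity, the expected excess risk of $\bar w$ is at most $C/\sqrt R+C_k\,a\log(1/a)\le\alpha$.

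The active steps use $R\lceil d/\varepsilon^2\rceil$ clients. The passive steps use
$$
R\cdot O_k\big((a^{-k/4}+a^{-1})\,a^{-3}\varepsilon^{-2}\log^2(1/a)\big)
$$
clients. These are the two terms in the theorem. ∎

## D. Analysis of the Lower Bounds

The next lemma is a variant of the information contraction bounds of Duchi et al. (2018). Placing the reference law first in the divergence makes it valid under full interaction. Let $\Pi_P$ be the law of the transcript when the examples are i.i.d. from $P$.

**Lemma D.1.** Let $P$ be a random law on a finite set, with mean $P_0$. Suppose $\mathrm{Var}(\mathbb E_P\phi)\le\lambda\|\phi\|_\infty^2$ for all $\phi$. Then every $\varepsilon$-LDP protocol satisfies
$$
\mathbb E\,\mathrm{KL}(\Pi_{P_0}\|\Pi_P)\le9n\varepsilon^2\lambda .
$$

*Proof.* Given the examples, a transcript $\tau$ has density $\prod_if_i(\tau,z_i)$, where $f_i$ collects the messages of client $i$. Put $\phi_i=f_i(\tau,\cdot)/\mathbb E_{P_0}f_i(\tau,\cdot)-1$. Then $\mathbb E_{P_0}\phi_i=0$, and privacy gives $e^{-\varepsilon}\le1+\phi_i\le e^\varepsilon$.

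The likelihood ratio of $\Pi_P$ to $\Pi_{P_0}$ at $\tau$ is $\prod_i(1+\mathbb E_P\phi_i)$. For $1+t\ge1/e$ we have $-\log(1+t)\le-t+et^2$. Apply this with $\tau$ fixed and average over $P$. The linear terms vanish, and each quadratic term is at most $e(e^\varepsilon-1)^2\lambda\le9\varepsilon^2\lambda$. Finally, average over $\tau\sim\Pi_{P_0}$. ∎

To prove Theorem 3.6, it suffices to give one instance for each term.

**The first term.** Let $z\in\{\pm1\}^d$ have independent coordinates with means $\delta\omega_j$, where $\omega\in\{\pm1\}^d$ and $\delta=9\alpha\le1/3$. Take $c_1=c_2=1$, $h(w,z)=\langle w,z\rangle e_1/\sqrt d$ and $\ell(s,s')=s_1$. The excess risk is
$$
\delta\Big(1+\frac{\langle w,\omega\rangle}{\sqrt d}\Big)\ge\frac\delta2\Big\|w+\frac\omega{\sqrt d}\Big\|^2\ge\frac\delta{2d}\,\#\{j:w_j\omega_j\ge0\}.
$$

Fix $\omega$, and shift the mean of one uniformly chosen coordinate by $\pm2\delta$, with a uniform sign. The density ratio is $1\pm2\delta(z_j-\delta\omega_j)/(1-\delta^2)$. By Bessel's inequality, Lemma D.1 applies with $\lambda=4.5\delta^2/d$.

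Half of these perturbations flip one sign of $\omega$. So the average divergence from $\omega$ to its $d$ neighbors is at most $81n\varepsilon^2\delta^2/d$. If this is at most $1/2$, Pinsker's inequality bounds the average total variation by $1/2$. Pairing neighbors then shows that $w_j\omega_j\ge0$ with probability at least $1/4$, on average over $j$ and $\omega$. The average excess risk is thus at least $\delta/8>\alpha$. Hence $n>d/(162\delta^2\varepsilon^2)$.

**The second term.** We may assume $k\ge2$, since otherwise the first term dominates. Following Feldman and Ghazi (2017), we hide a subspace in the distribution. We then encode it in a convex loss.

*The loss.* Define $t>0$ by $t^2=768\sqrt k\,\alpha$, and assume $t\le1/4$. The grid $(t\mathbb Z)^k\cap[-\frac12,\frac12]^k$ contains $\Omega_k(t^{-k})$ disjoint pairs of points such that the two points of each pair share their first coordinate. Choose an integer $m\ge1$ with $4^m=\Omega_k(t^{-k})$ so that each nonzero $x\in\mathbb F_2^{2m}$ receives its own pair $p_{x,+},p_{x,-}$.

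For nonzero $x,y$ and a sign $\sigma$, put $\zeta=(p_{x,\sigma},p_{y,+})$ and $K(x,y)=(-1)^{x\cdot y}-\frac12$. For $\xi\in\mathbb R^{2k}$, define
$$
\ell(\xi)=\frac1{\sqrt k}\max_{x,\sigma,y}\Big\{\frac{\|\xi\|^2}2-\frac{\|\xi-\zeta\|^2}2+\frac t8\,\sigma K(x,y)(\xi-\zeta)_1\Big\}.
$$
Each expression in braces is affine in $\xi$, with slope at most $\sqrt k$. So $\ell$ is convex and $1$-Lipschitz.

If $\|\xi-\zeta\|\le t/4$, the piece indexed by $\zeta$ is at least $\|\xi\|^2/2-5t^2/64$. Every other center is at distance at least $3t/4$ from $\xi$, so its piece is at most $\|\xi\|^2/2-9t^2/64$. The maximum is therefore attained at $\zeta$.

*The data.* A client has one of two equally likely types.

- Type 1 has $(c_1,c_2)=(1,0)$. It holds $x$ and an independent uniform sign $\sigma$, and predicts $p_{x,\sigma}+\sigma(t/4)w_1e_1$.
- Type 2 has $(c_1,c_2)=(0,1)$. It holds $y$ and predicts $p_{y,+}$.

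Averaging over $\sigma$ cancels the term $\zeta_1\sigma tw_1/4$, leaving
$$
F(w)=\text{const}+\frac{t^2}{128\sqrt k}\,w_1\,\mathbb EK(x,y)=\text{const}+6\alpha\,w_1\,\mathbb EK(x,y).
$$
Under $P_0$, let $x$ and $y$ be uniform nonzero vectors. Then $\mathbb EK\le-1/2$, and the excess risk is at least $3\alpha(1-w_1)$.

Under $P_V$, for a subspace $V$ of dimension $m$, let $x$ and $y$ be uniform on $V\setminus\{0\}$ and $V^\perp\setminus\{0\}$. Then $\mathbb EK=1/2$, and the excess risk is $3\alpha(1+w_1)$.

If $\mathrm{TV}(\Pi_{P_0},\Pi_{P_V})\le1/2$, the two expected excess risks sum to at least $3\alpha$. By Pinsker's inequality, a successful protocol must therefore have $\mathrm{KL}(\Pi_{P_0}\|\Pi_{P_V})>1/2$ for every $V$.

*The information bound.* Draw $V$ uniformly. Then $V^\perp$ is also uniform, and $\mathbb EP_V=P_0$. Every pair of distinct nonzero vectors is equally likely to lie in $V$. For a centered function the cross terms in the variance therefore have a nonpositive sum, so the average of any $\phi$ over $V\setminus\{0\}$ has variance at most $\|\phi\|_\infty^2/(2^m-1)$. The same bound holds for $V^\perp$, and by convexity for the mixture of the two types.

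Lemma D.1 now gives
$$
n>\frac{2^m-1}{18\varepsilon^2}=\Omega_k\big(\alpha^{-k/4}\varepsilon^{-2}\big).\qquad∎
$$
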